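# Universal Counters: The Memory Cost of Not Knowing the Task

Claude

*Autonomous unpublished manuscript*

***Abstract*—Any $m$-state machine observing a coin can be replaced, with no loss in any inference task, by an $m$-state probabilistic counter. The counter, however, depends on the machine. We ask how many states a single machine needs in order to replace all $m$-state machines, when only its readout may be changed. If the log-odds of the coin lie in an interval of length $\alpha$ and an error $\epsilon$ in total variation is allowed, the answer is asymptotically $\alpha(m-1)^2\ln(1/\epsilon)/(2\pi^2)$, and a Gaussian counter attains it. We also allow the machine to be configured by a $B$-bit program. For $B$ up to about $\sqrt m$, the number of states needed is then $\Theta(\alpha m^2\ln(1/\epsilon)/B^2)$, so $B$ bits of program save only about $2\log_2 B$ bits of memory. The sharp lower bound comes from a form of memory shrinkage in the frequency domain, which limits how fast the mean output of a machine can oscillate as the bias varies.**

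## I. Introduction

How much memory does it take to monitor a coin before knowing what will be asked about it? When the task is known, the answers are classical. With $m$ states one can separate two given biases at distance of order $1/m$, as shown by Hellman and Cover [8], or estimate an arbitrary bias to within order $1/\sqrt m$, as shown by Leighton and Rivest [11]. Jain and Tyagi [9] explained the gap by a memory shrinkage theorem and showed that *Gaussian counters* are order-optimal estimators. They also proved that each machine is dominated, in the sense of Blackwell [4], by some counter of the same size.

We reverse the quantifiers in this last statement. Call a machine *universal* if a suitable randomized readout of its state reproduces, up to error $\epsilon$, the long-run output distribution of any given $m$-state machine. A sensor running it can answer any question that an $m$-state sensor built for that question could answer.

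We determine the size of the smallest universal machine, including the leading constant, and show that a Gaussian counter is asymptotically optimal. We then study the range between one fixed machine and a machine tailored to the task. Given a library of $2^B$ machines, from which one is selected before the coin is tossed, we find the required number of states up to absolute constants. For a fixed interval and a fixed small error, a program of length $\Theta(\sqrt m)$ is necessary and sufficient to bring this number down to $O(m)$.

The quadratic order for a single machine at constant error can be deduced from [8] and [9]. One estimates the log-odds to within $\epsilon/m$ and samples from the target at the estimated value, which takes $O(\alpha m^2\epsilon^{-2}\ln(1/\epsilon))$ states. Shrinkage gives a lower bound of $\Omega(\alpha m^2)$. Neither argument gives the correct dependence on $\epsilon$. We obtain it by continuing the output probabilities to complex log-odds. For an $m$-state counter they have no poles within distance $\pi/(m-1)$ of the real axis, and this distance determines the constant.

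Work on finite-memory inference, including the deterministic estimator of [1], is surveyed in [2]. It treats one task at a time, and we know of no earlier study of universal machines or libraries. Closest to our Gaussian construction is the work of Lou, Bresler and Pananjady [12], who convert a Gaussian observation into samples from smooth target families at a cost polylogarithmic in $1/\epsilon$. Here we need the exact exponent, uniformly over the targets, and a converse for every source of a given memory size. Other borrowed tools are credited where they are used.

Section II states the results. Section III proves the lower bounds, and Section IV constructs the counters that match them. Section V discusses what remains open.

## II. Formulation and main results

An *$m$-state machine* consists of an initial distribution $\Pi_0$ and two $m\times m$ stochastic matrices $T_0,T_1$, applied on tails and heads respectively. The input is i.i.d. $\mathrm{Ber}(p)$, and $x=\ln\frac p{1-p}$ is known to lie in a closed interval $I$ of length $\alpha$. As in [9], we identify the machine with its family of long-run state distributions
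$$\pi_x=\lim_{t\to\infty}\frac1t\sum_{i<t}\Pi_0\big(pT_1+(1-p)T_0\big)^i .$$

A family $\{P_x\}$ *$\epsilon$-simulates* a family $\{Q_x\}$ if there is a channel, not depending on $x$, that maps $P_x$ to within total variation distance $\epsilon$ of $Q_x$ for every $x\in I$. This is Le Cam's notion of deficiency [10]. For any loss in $[0,1]$, it implies that every risk function attainable from $Q$ is attainable from $P$ up to $\epsilon$. Errors add when simulations are composed. Throughout,
$$n=m-1,\qquad L=\ln(1/\epsilon),\qquad \sigma(u)=1/(1+e^{-u}).$$

### A. From machines to counter families

A *counter family of degree $d$* has the form
$$P_x(k)=\frac{a_ke^{kx}}{Z(x)},\qquad Z(x)=\sum_{k=0}^d a_ke^{kx},$$
where the $a_k\ge0$ are not all zero. Put $\psi=\ln Z$. Then $\psi'$ is the mean of $P_x$ and $\psi''\geq 0$ is its Fisher information, so
$$\int_{\mathbb R}\psi''(x)\,dx\le d. \tag{1}$$
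One example is the *comparator* of integer slope $s$ and threshold $t$, given by $Z(x)=1+e^{s(x-t)}$. It has degree $s$ and yields one bit of bias $\sigma(s(x-t))$. It is the limiting form of the test in [8].

**Proposition 1.**

1. *Every $m$-state machine is $0$-simulated by a counter family of degree $m-1$.*
2. *A counter family of degree $d$ with all $a_k>0$ is realized by a $(d+1)$-state machine. Every counter family of degree $d$ is a limit of such families, uniformly on $I$.*
3. *Independent samples from counter families of degrees $d_1,\dots,d_r$ are jointly $0$-simulated by a counter family of degree $\sum_i d_i$.*

*Proof.* The first two parts are from [9, Sec. II-A]. By the Markov chain tree theorem [11], $\pi_x(j)$ is proportional to $\sum_{k<m}a_{kj}e^{kx}$ with $a_{kj}\ge0$. Take $a_k=\sum_ja_{kj}$ and map $k$ to $j$ with probability $a_{kj}/a_k$.

For the second part, move from $k$ to $k+1$ on heads with probability $\min\{1,a_{k+1}/a_k\}$, and back on tails with probability $\min\{1,a_k/a_{k+1}\}$. For the third, the sum of the samples is sufficient and follows the counter family with $Z=\prod_iZ_i$. □

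Following [9], we call the machine in the second part a *Gaussian counter* when $\ln a_k$ is a concave quadratic in $k$. The version in [9] concentrates its weight on an arithmetic progression of states, whereas ours uses all the states.

We will often *rescale by $s$*, that is, take $sx$ as the parameter. The interval then has length $\alpha s$, the exponents become $0,1/s,\dots,d/s$, and the bound in (1) becomes $d/s$. Comparators of slope $s$ become bits of bias $\sigma(x-t)$. For this reason, Theorem 2 and Lemma 5 below allow any finite set of real exponents $k$.

### B. Universal machines and libraries

For an integer $B\ge0$, let $M_B(m,\alpha,\epsilon)$ be the least $M$ with the following property: there is a library of at most $2^B$ machines, each with at most $M$ states, such that every $m$-state machine is $\epsilon$-simulated by one of them. Thus $M_0$ is the size of the smallest universal machine. None of our bounds depends on the location of $I$.

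By Proposition 1, it suffices in upper bounds to simulate counter families of degree $n$. Conversely, any valid library $\epsilon$-simulates every counter family of degree $n$. Indeed, approximate the family by $m$-state machines, and pass to a subsequence along which the library member is fixed and the channels converge. In lower bounds we may also replace each member by a counter family of degree $M-1$.

Our first result says that fast oscillation of a bounded readout requires large Fisher information, even when its amplitude is exponentially small.

**Theorem 2** (Bandwidth shrinkage theorem)**.** *Let $P$ be a counter family, and let $g(x)=\sum_kc_kP_x(k)$ with complex $c_k$ satisfying $|c_k|\le1$. Suppose that, for some $\omega,L>0$,*
$$\operatorname{Re}\big(e^{-i\omega x}g(x)\big)\ge e^{-L}\qquad\text{for all }x\in[\tau,\tau+\ell].$$
*Put $\lambda=\pi/\ell$, and let $\varphi(u)=\frac\lambda2\sin\lambda u$, a probability density on $[0,\ell]$. Then*
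$$\int_0^\ell\varphi(u)\psi''(\tau+u)\,du\ \ge\ \frac{(\omega-\pi\lambda/2)_+^2}{2L}-\frac{\lambda^2L}2. \tag{2}$$

*Remark 1.* Up to the terms involving $\lambda$, (1) and (2) say that an $M$-state machine can sustain amplitude $e^{-L}$ across $I$ only at frequencies below $\sqrt{2ML/\alpha}$. This resembles the bound of Erdős and Turán [7] on the zeros of a polynomial, with the normalizer $Z$ now chosen by the designer.

The theorem leads to the exact asymptotic cost of universality.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a $C_\eta$ such that, whenever $m\ge3$, $\alpha n\ge C_\eta$ and $L\ge C_\eta$,*
$$(1-\eta)\frac{\alpha n^2L}{2\pi^2}\ \le\ M_0(m,\alpha,\epsilon)\ \le\ (1+\eta)\frac{\alpha n^2L}{2\pi^2}.$$
*The upper bound is attained by a Gaussian counter.*

No relation between $\epsilon$ and $m$ is assumed. The next result measures the benefit of a program.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, whenever $\alpha n\ge C$, $L\ge C$ and $1\le B\le\min\{n,\sqrt{\alpha n}\}$,*
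$$c\,\frac{\alpha n^2L}{B^2}\ \le\ M_B(m,\alpha,\epsilon)\ \le\ C\,\frac{\alpha n^2L}{B^2}.$$

## III. The proof of bandwidth shrinkage theorem and lower bounds

*Proof of Theorem 2.* By translating and absorbing a phase into the $c_k$, assume $\tau=0$. The entire function $H(z)=\sum_kc_ka_ke^{kz}$ satisfies $|H(x+iy)|\le Z(x)$, and $H=gZ$ on the real axis. On the rectangle $[0,\ell]\times[0,Y]$, define for $\rho>0$
$$U_\rho(x,y)=\psi(x)-\tfrac12\ln\big(|H(x-iy)|^2+\rho\big).$$
The logarithm is smooth and subharmonic, so $\Delta U_\rho\le\psi''$. As $\rho\to0$, we have $U_\rho\ge-o(1)$ uniformly on the rectangle. On the bottom edge $H$ does not vanish, and uniformly there
$$U_\rho\to-\ln|g|\le L,\qquad \partial_yU_\rho\to-(\arg g)'.$$
By hypothesis, $\arg g=\omega x+\vartheta(x)$ with $\vartheta$ smooth and $|\vartheta|<\pi/2$. Since $\int|\varphi'|=\lambda$, integration by parts gives
$$\int_0^\ell\varphi\,(\arg g)'\ \ge\ \omega':=\omega-\pi\lambda/2.$$

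The function $\Phi(x,y)=\varphi(x)\sinh(\lambda(Y-y))/\lambda$ is harmonic and nonnegative on the rectangle. With $\partial_\nu$ denoting the outward derivative, Green's identity reads
$$\iint\Phi\,\Delta U_\rho=\oint\big(\Phi\,\partial_\nu U_\rho-U_\rho\,\partial_\nu\Phi\big).$$
On the top and the two sides, $\Phi=0$ and $\partial_\nu\Phi\le0$, so these edges contribute at least $-o(1)$. Let $\kappa$ be the left side of (2). Letting $\rho\to0$, we obtain
$$\kappa\,\frac{\cosh\lambda Y-1}{\lambda^2}\ \ge\ \omega'\,\frac{\sinh\lambda Y}\lambda-L\cosh\lambda Y.$$
In terms of $q=\lambda^{-1}\tanh(\lambda Y/2)$, which ranges over $(0,1/\lambda)$, this is
$$\kappa\ge\frac{\omega'}q-\frac L{2q^2}-\frac{\lambda^2L}2.$$
If $\omega'>\lambda L$, the choice $q=L/\omega'$ gives (2). Otherwise the right side of (2) is at most zero. □

*Proof of the lower bound in Theorem 3.* We build a fast oscillation out of comparators. Let $P$ be a universal counter family of degree $M-1$, and rescale by $n$. For every real $t$ there are numbers $w_t(k)\in[0,1]$ with
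$$\Big|\sum_kw_t(k)P_x(k)-\sigma(x-t)\Big|\le2\epsilon\qquad(x\in I). \tag{3}$$
The extra $\epsilon$ allows us to take $w_t$ piecewise constant in $t$.

Fix a window $[\tau,\tau+\ell]\subset I$ and set
$$T=\ell+2L,\qquad\omega=\frac{L-\ln T}\pi,\qquad\delta=\frac\pi{2\omega}.$$
For fixed $\ell$ and large $L$, we have $0<\delta\le1$ and $T\ge11$. Let $\beta(u)=\sigma(u+\delta)-\sigma(u-\delta)$, so that $0\le\beta(u)\le2e^{1-|u|}$. The logistic density $\sigma'$ has characteristic function $\pi\omega/\sinh\pi\omega$. Hence
$$\int_{\mathbb R}\beta(x-t)e^{i\omega t}dt=Ae^{i\omega x},\qquad A=\frac{2\pi}{\sinh\pi\omega}\ge4\pi T\epsilon.$$
For $x$ in the window, restricting this integral to $[\tau-L,\tau+\ell+L]$ changes it by at most $4e^{1-L}\le11\epsilon$. Define
$$c_k=\frac1T\int_{\tau-L}^{\tau+\ell+L}\big(w_{t-\delta}(k)-w_{t+\delta}(k)\big)e^{i\omega t}dt.$$
Then $|c_k|\le1$. By (3), the corresponding $g$ satisfies
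$$|g(x)-(A/T)e^{i\omega x}|\le4\epsilon+11\epsilon/T\le5\epsilon$$
on the window. Thus $\operatorname{Re}(e^{-i\omega x}g(x))\ge(4\pi-5)\epsilon\ge\epsilon$, and Theorem 2 applies.

Choose $\ell$ large in terms of $\eta$, and then $L$ large. Since $\omega/L\to1/\pi$, we get
$$\int_0^\ell\varphi(u)\psi''(\tau+u)\,du\ge\Big(1-\frac\eta2\Big)\frac L{2\pi^2}. \tag{4}$$
The admissible $\tau$ form an interval of length $\alpha n-\ell$. Integrating (4) over it and using the rescaled form of (1),
$$\frac{M-1}n\ge(\alpha n-\ell)\Big(1-\frac\eta2\Big)\frac L{2\pi^2}.$$
The claim follows once $\alpha n\ge2\ell/\eta$. □

A member of a library need not simulate the comparators at all thresholds in a window. We therefore need a bound for arbitrary sets of thresholds. We write $|S|$ for Lebesgue measure, and refer to [14] for the standard facts of potential theory used below.

**Lemma 5.** *There are absolute constants $c,L_0>0$ with the following property. Let $L\ge L_0$, and let $S\subset[\tau-1,\tau+1]$ be closed. Suppose that, for each $t\in S$, a counter family $P$ $\epsilon$-simulates a bit of bias $\sigma(x-t)$ on $[\tau-4,\tau+4]$. Then*
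$$\int_{\tau-4}^{\tau+4}\psi''\ge cL\,|S|.$$

*Proof.* Take $\tau=0$. Scaling all the $a_k$ and shifting all the exponents leaves $P$ unchanged, so assume $\psi(0)=\psi'(0)=0$. Then $\psi\le K:=4\int_{-4}^4\psi''$ on $[-4,4]$, and $|Z|\le e^K$ on the disc $D=\{|z|<4\}$.

We first show that $Z$ is small at the pole of each simulated comparator. For $t\in S$, let $w(k)\in[0,1]$ be the readout, and put
$$H(z)=\sum_kw(k)a_ke^{kz},\qquad N(z)=e^{z-t}\big(Z(z)-H(z)\big)-H(z).$$
Both $|H|$ and $|Z-H|$ are at most $e^K$ on $D$, so $|N|\le e^{K+6}$ there. On the real diameter,
$$N(x)=(1+e^{x-t})Z(x)\Big(\sigma(x-t)-\frac{H(x)}{Z(x)}\Big),$$
so $|N(x)|\le e^{K+6-L}$.

The segment $[-1,1]+i\pi$ is a compact subset of the open upper half-disc. From its points, the diameter has harmonic measure at least an absolute constant $c_0>0$. Since $N(t+i\pi)=-Z(t+i\pi)$, the two-constants theorem gives
$$K-\ln|Z(t+i\pi)|\ge c_0L-6\qquad(t\in S). \tag{5}$$

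Next, $V=K-\ln|Z|$ is nonnegative and superharmonic on $D$, with $V(0)=K$. We claim that
$$\int_{-1}^1V(t+i\pi)\,dt\le C\,V(0) \tag{6}$$
for an absolute $C$. By the Riesz decomposition, $V$ is a nonnegative harmonic function plus the sum of the Green functions $G_D(\cdot,\zeta)$ over the zeros $\zeta$ of $Z$ in $D$. It suffices to check (6) for each term.

The segment lies in $|z|\le3.3$. Harnack's inequality in $|z|<3.5$ therefore handles the harmonic term and all terms with $|\zeta|\ge3.5$. If $|\zeta|<3.5$, then $G_D(0,\zeta)\ge\ln(8/7)$, while $G_D(z,\zeta)\le\ln(8/|z-\zeta|)$ has uniformly bounded integral along the segment. This proves (6).

Together, (5) and (6) give $|S|(c_0L-6)\le CK$. □

*Proof of the lower bound in Theorem 4.* Let $s=\lfloor n/B\rfloor\ge n/(2B)$, and rescale by $s$. Let $I'$ be $I$ with a piece of length 5 removed from each end. Since $\alpha s\ge\sqrt{\alpha n}/2$ is large, $|I'|\ge\alpha s/2$.

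For a library member $P$, let $S_P$ be the set of $t\in I'$ for which $P$ $\epsilon$-simulates a bit of bias $\sigma(x-t)$. This set is closed. By Proposition 1, any $B$ comparators of slope $s$ are jointly simulated by one counter family of degree $n$. Hence the sets $S_P^B$ cover $(I')^B$. There are at most $2^B$ of them, so some $P$ has $|S_P|\ge|I'|/2\ge\alpha s/4$.

Apply Lemma 5 to $S_P\cap[\tau-1,\tau+1]$, and integrate over all $\tau$ within distance 1 of $I'$. This gives
$$8\,\frac{M-1}s\ge2cL|S_P|.$$
Thus $M\ge c\,\alpha s^2L/16\ge c\,\alpha n^2L/(64B^2)$. □

## IV. Optimal counters

### A. The universal Gaussian counter

A Gaussian counter supplies a noisy, discretized observation of $x$, and the readout must undo the noise. We use a spectral cutoff, as is usual in the deconvolution of analytic functions (see [5]). To ensure that the readout is a channel, we bound every error relative to the probability being simulated.

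*Proof of the upper bound in Theorem 3.* Rescale by $n$, and fix $1<b_0<b<\pi$. Constants $C$ in this proof depend only on $b_0$ and $b$. Put
$$v=\frac{2b_0^2}L,\qquad h=\frac vn,\qquad r=1+v,\qquad w=\frac vr,\qquad\Omega=\frac{2b_0}w.$$
Take $L$ large enough that $v\le1$ and $b_0r\le\pi$. Let $\gamma_v$ be the $\mathcal N(0,v)$ density.

*The counter.* Let $\xi_k=\min I-7+kh$ for $k\in\mathbb Z$, and let $M=\lfloor(\alpha n+14)/h\rfloor+1$. Use the weights
$$a_k=e^{-\xi_k^2/(2v)},\qquad0\le k<M.$$
Because $h/v=1/n$, the resulting law is $P_x(k)\propto a_ke^{kx/n}\propto\gamma_v(\xi_k-x)$.

*The target.* Let $f_j(x)$, $0\le j\le n$, be the probabilities of any counter family of degree $n$, with normalizer $Z$. Its rescaled exponents lie in $[0,1]$, so $|(\ln f_j)'|\le1$ unless $f_j\equiv0$. For $|y|\le b$, all terms of $Z(x+iy)$ have argument within $b/2$ of $y/2$. Hence $|Z(x+iy)|\ge\cos(b/2)Z(x)$, and
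$$|f_j(x+u+iy)|\le Ce^{|u|}f_j(x)\qquad(u\in\mathbb R,\ |y|\le b).$$
For $\varrho\in[1,2]$, define the windowed Fourier transform
$$F_{j,\varrho}(x,\omega)=\frac1{2\pi}\int f_j(x+u)\,e^{-u^2/(2\varrho)}e^{-i\omega u}du.$$
Shifting the contour to $\operatorname{Im}u=\pm b$ and applying Fourier inversion give, respectively,
$$|F_{j,\varrho}(x,\omega)|\le Cf_j(x)e^{-b|\omega|},\qquad\int F_{j,\varrho}(x,\omega)\,d\omega=f_j(x). \tag{7}$$

*The readout.* Define the real-valued functions
$$W_j(\xi)=r^{-1/2}\int_{-\Omega}^\Omega e^{w\omega^2/2}F_{j,1}(\xi,\omega)\,d\omega.$$
By (7),
$$|W_j(\xi)-f_j(\xi)|\le Cf_j(\xi)\int e^{-b|\omega|}\Big|r^{-1/2}e^{w\omega^2/2}\mathbf 1_{\{|\omega|\le\Omega\}}-1\Big|\,d\omega.$$
For $|\omega|\le\Omega$ we have $w\omega^2/2\le b_0|\omega|$. The last integral therefore tends to zero as $L\to\infty$, by dominated convergence, and it does not depend on the target. Thus $0\le W_j\le2f_j$ for large $L$.

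Since $\sum_jf_j\equiv1$, the sum $\sum_jW_j(\xi)$ is a positive constant independent of $\xi$. In state $k$, the readout returns $j$ with probability proportional to $W_j(\xi_k)$.

*The error.* Completing the square shows that
$$\gamma_v(t)e^{-(u-t)^2/2}=r^{-1/2}e^{-u^2/(2r)}\gamma_w(t-wu).$$
Substituting the definition of $W_j$ and integrating first over $t$, we find
$$G_j(\nu):=\int\gamma_v(t)W_j(x+t)e^{-i\nu t}dt=\frac1r\int_{-\Omega}^\Omega e^{w\nu(\omega-\nu/2)}F_{j,r}\Big(x,\frac\omega r+w\nu\Big)d\omega. \tag{8}$$
Let $E=e^{-b\Omega/r}=e^{-2bb_0/v}=\epsilon^{b/b_0}$. At $\nu=0$, (7) and (8) give
$$|G_j(0)-f_j(x)|\le CEf_j(x).$$
For $\nu\ge2\Omega$, the modulus of the integrand in (8) is at most
$$Cf_j(x)\exp\big\{w\nu(\omega-\nu/2)-b\omega/r-bw\nu\big\}.$$
This increases with $\omega$, because $w\nu\ge4b_0>b$. Evaluating at $\omega=\Omega$, and using conjugation for negative $\nu$, we get
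$$|G_j(\nu)|\le C\,\Omega E\,e^{-bw|\nu|}f_j(x)\qquad(|\nu|\ge2\Omega).$$

The frequencies dual to the lattice $\{\xi_k\}$ are $\nu_l=2\pi l/h$, $l\in\mathbb Z$. Since $n\ge2$, we have $|\nu_l|\ge4\pi|l|/v\ge2\Omega|l|$, and so $w|\nu_l|\ge4|l|$. Poisson summation now yields
$$\Big|\sum_{k\in\mathbb Z}h\gamma_v(\xi_k-x)W_j(\xi_k)-f_j(x)\Big|\le CLE\,f_j(x). \tag{9}$$

For $x\in I$, the indices outside $0\le k<M$ have $|\xi_k-x|>7$. As $7-h>2\pi$, their total weight $\sum h\gamma_v(\xi_k-x)$ is at most $2e^{-2\pi^2/v}\le2E$. Drop these indices and sum (9) over $j$. The nonnegative vector
$$Q(j)=\sum_{0\le k<M}h\gamma_v(\xi_k-x)W_j(\xi_k)$$
is then within $CLE$ of $(f_j(x))_j$ in $\ell_1$.

Because $\sum_jW_j$ is constant, the output law of the readout is exactly $Q$ normalized. Normalizing at most doubles the $\ell_1$ error. The simulation error is thus at most $CL\epsilon^{b/b_0}$, which is below $\epsilon$ for large $L$. Finally,
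$$M\le1+\frac{n(\alpha n+14)L}{2b_0^2},$$
and taking $b_0$ close to $\pi$ completes the proof. □

### B. An optimal library

We first show that $O(L)$ comparator bits simulate a counter family on any interval where it carries little information. We use a theorem of Nacu and Peres [13, Theorem 2 and Proposition 21]. It states that if $J\subset(0,1)$ is a closed interval and $f:J\to(0,1)$ is real analytic, then an $f(q)$-coin can be generated exactly from $q$-coins, and the number of tosses has exponential tails uniformly over $q\in J$. Our sampler is a variant of the exponential Bernoulli race of [6].

**Lemma 6** (Local simulation)**.** *Let $\epsilon\le1/2$, and suppose that a counter family satisfies $r\int_{z-2r}^{z+2r}\psi''\le1$. Then it is $\epsilon$-simulated on $[z-r,z+r]$ by $\lceil CL\rceil$ independent bits of bias $\sigma((x-z)/r)$, where $C$ is an absolute constant.*

*Proof.* Suppose at first that the supply of bits is unlimited. Put $x_\pm=z\pm2r$ and $u=(x_+-x)/(4r)\in[\frac14,\frac34]$. In terms of the bias $q$ of the bits, $u=\frac14\big(2-\ln\frac q{1-q}\big)$. This is one fixed analytic function on $[\sigma(-1),\sigma(1)]$, so [13] supplies $u$-coins.

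For any $\kappa\ge0$, we can now generate an event of probability $e^{-\kappa u}$. Draw $N\sim\mathrm{Poisson}(\kappa)$ and toss up to $N$ of the $u$-coins, stopping with failure at the first head. Whatever $\kappa$ is, the number of tosses is dominated by a geometric variable of mean 4. The same holds with $1-u$ in place of $u$.

Let $j_0=\psi'(z)$, and define
$$\bar a_j=\begin{cases}a_je^{(j-j_0)x_+},&j\ge j_0,\\ a_je^{(j-j_0)x_-},&j<j_0.\end{cases}$$
Propose $j$ with probability proportional to $\bar a_j$. Accept it with probability $a_je^{(j-j_0)x}/\bar a_j$, which equals $e^{-4r(j-j_0)u}$ in the first case and $e^{-4r(j_0-j)(1-u)}$ in the second. Repeating until acceptance gives an exact sample from the family.

The function $\tilde\psi(y)=\psi(y)-j_0y$ has $|\tilde\psi'|\le1/r$ on $[x_-,x_+]$. Each round therefore accepts with probability at least
$$\frac{e^{\tilde\psi(x)}}{e^{\tilde\psi(x_-)}+e^{\tilde\psi(x_+)}}\ge\frac1{2e^3}.$$
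Hence the number of rounds, the number of $u$-coins per round and the number of bits per $u$-coin all have exponential tails with absolute constants. So does the total number of bits. To see this, apply twice the bound
$$\mathbb P\Big(\sum_{i\le N}Y_i>C'k\Big)\le\mathbb P(N>k)+\mathbb P\Big(\sum_{i\le k}Y_i>C'k\Big)$$
for i.i.d. costs $Y_i\ge0$ and a random count $N$, with a Chernoff bound for the last term. Aborting after $\lceil CL\rceil$ bits thus costs at most $\epsilon$. □

*Proof of the upper bound in Theorem 4.* The program describes a partition of $I$ that is fine wherever the target is informative. To keep the program short, we make the partition periodic.

*The program.* Let $\Lambda$ be the largest number $2^i$, $i\in\mathbb Z$, with $\Lambda\le B^2/(320n)$. Then $\Lambda\le\min\{\alpha,n\}$ and $1/\Lambda\le640n$. Given a target of degree $n$, define
$$\mu(A)=\sum_{l\in\mathbb Z}\int_{A+l\Lambda}\psi''.$$
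This periodic measure dominates $\psi''dx$ and, by (1), has mass at most $n$ per period.

Write $5J$ for the interval concentric with $J$ and five times as long. Starting from $[0,\Lambda]$, repeatedly bisect every interval $J$ with $|J|\,\mu(5J)>1$. This is an adaptive partition of the type introduced in [3].

At each depth $i$, the masses $\mu(5J)$ sum to at most $5n$. The total number of bisections is therefore at most
$$\sum_{i\ge0}\min\{2^i,\,5n\Lambda2^{-i}\}\le4\sqrt{5n\Lambda}\le B/2.$$
There are at most $4^t$ full binary trees with at most $t$ internal nodes. Hence at most $2^B$ partitions arise as the target varies.

We next bound the sum of the reciprocal lengths of the cells. Call a dyadic subinterval $J$ of $[0,\Lambda]$ *heavy* if $|J|\mu(J)>1/5$. Every heavy interval contains a minimal heavy one, and the minimal ones have disjoint interiors. For a minimal heavy $J$, the reciprocal lengths of the dyadic intervals containing it sum to less than $2/|J|<10\mu(J)$. Thus $\sum_{J\text{ heavy}}1/|J|\le10n$.

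If $J$ is bisected, then one of the five intervals of length $|J|$ making up $5J$ is heavy modulo $\Lambda$. Each heavy interval arises in this way from at most five intervals $J$. So the reciprocal lengths of the bisected intervals sum to at most $50n$, and those of the final cells to at most $1/\Lambda+200n$.

Cut any cell longer than 1 into unit cells, which adds at most $\Lambda\le n$ to this sum. Extend the partition periodically and keep the cells meeting $I$. They lie in at most $3\alpha/\Lambda$ periods. Let their endpoints be $z_0<\dots<z_N$, and put $\delta_i=z_i-z_{i-1}$. Each $1/\delta_i$ is an integer, and
$$\sum_i\frac1{\delta_i}=O\Big(\frac{\alpha n^2}{B^2}\Big),\qquad|J|\int_{5J}\psi''\le1\ \text{ for every cell }J. \tag{10}$$

*The machine.* We combine independent counter families that depend on the target only through the partition.

The first is a nonuniform version of the estimator in [9], and it locates $x$. With $R=\lceil L\rceil+3$, it is supported on $k_0=0$ and $k_i=k_{i-1}+2R/\delta_i$, with weights chosen so that
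$$\frac{P_x(k_i)}{P_x(k_{i-1})}=\exp\Big\{\frac{2R}{\delta_i}\Big(x-\frac{z_{i-1}+z_i}2\Big)\Big\}.$$
This ratio is at most $e^{-R}$ for $x\le z_{i-1}$ and at least $e^R$ for $x\ge z_i$. So when $x\in[z_{i-1},z_i]$, the sample is $k_{i-1}$ or $k_i$, except with probability at most $2e^{-R}/(1-e^{-R})\le\epsilon/4$.

Next, let $r_i$ be the greatest length of a kept cell with endpoint $z_i$. For each $i$, include $O(L)$ comparators of slope $1/r_i$ and threshold $z_i$. When the first sample is $k_i$, the readout applies Lemma 6 to these bits, with $z=z_i$, $r=r_i$ and error $\epsilon/4$. The hypothesis of the lemma holds by (10), and $|x-z_i|\le r_i$ except with probability $\epsilon/4$. The total error is at most $\epsilon/2$.

The degrees of all these families sum to $O(L\sum_i1/\delta_i)=O(\alpha n^2L/B^2)$. By the second and third parts of Proposition 1, a machine with one more state than this sum simulates them jointly to within $\epsilon/2$. These machines, one for each partition, form the library. □

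## V. Discussion

The lower bound in Theorem 3 uses only comparators. Asymptotically, then, simulating all $m$-state machines costs no more than simulating all tests of the Hellman–Cover type.

The local bound (4) also explains why the Gaussian shape is the right one: Fisher information is needed at the same rate everywhere in $I$. For comparison, the counter whose state is $\mathrm{Bin}(M-1,p)$ has $\psi''=(M-1)p(1-p)$. For fixed $I$, as $m\to\infty$ and $\epsilon\to0$, (4) shows that it needs at least $(1-o(1))/(\alpha\min_Ip(1-p))$ times the optimal number of states. The limit of this factor exceeds 1, because $\int_{\mathbb R}p(1-p)\,dx=1$.

Theorem 4 leaves the leading constant for libraries undetermined. Our results also concern only the long-run distribution, and give no bound on the time needed to approach it. Finally, for alphabets with three or more letters, the reduction to a single counter in Proposition 1 is unavailable, and the size of a universal machine remains to be found.
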